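\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OO}{\mathcal O}
\newcommand{\U}{\mathcal U}

\title{Pathwise Optimal Control for a Stochastic Parabolic Model of Language
Competition: a Short Proof for Small Horizons and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of two competing languages whose speaker densities
solve nonlinear stochastic parabolic equations. Esmaili and Eslahchi stated that,
on every time interval, exactly one adapted control minimizes the cost almost
surely. That statement is false: two examples show that uniqueness can fail
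without noise, and that with noise there may be no adapted optimal control. We
give a short proof of a corrected theorem, in which the control may depend on the
whole noise path and the initial and boundary densities are nonnegative (positive
if the competition exponent is less than one). For every path and every
sufficiently small horizon, depending on the path, there is exactly one optimal
control, and it is given by their formula in terms of the adjoint states. On any
horizon on which all controls have states, existence and the formula remain true,
and uniqueness holds almost surely for almost every perturbation of the control
targets. Existence follows from a minimizing sequence. The formula and uniqueness
on small horizons follow from one identity for the increment of the cost.
\end{abstract}

\noindent\textbf{Keywords:} Pathwise optimal control, Stochastic parabolic system,
Existence and uniqueness, Language competition.

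\medskip
\noindent\textbf{MSC:} 49K20, 49J20, 35R60.

\section{Introduction}

When two languages share a territory, speakers tend to move to the one with more
users or more prestige. Abrams and Strogatz \cite{AS} described this by an
ordinary differential equation, and Patriarca and Heinsalu \cite{PH} studied a
version with population growth and movement in space. In \cite{EE}, Esmaili and
Eslahchi added multiplicative noise and treated the growth rates and the statuses
of the languages as controls. Their main result \cite[Theorem 4]{EE} asserts that,
for any horizon $T$, a unique continuous adapted control minimizes a quadratic
cost almost surely, and that it satisfies a projection formula. The argument
extends the cost by density, applies Ekeland's principle, derives approximate
optimality conditions from normal cones, and shows that the approximate minimizers
converge to the fixed point of an auxiliary map. With Torres they later applied
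this method to a tumour model, where the conclusion is stated only for some $T>0$
\cite[Theorem 4.5]{EET}.

Earlier work gives two reasons for caution. Pighin \cite{Pi} and Christof and
Hafemeyer \cite{CH} showed that nonlinear tracking problems have several
minimizers for suitable targets. It has also been known since Davis and Burstein
\cite{DB} that minimizing path by path leads to anticipating controls. We show that
both effects occur in this model, so \emph{the theorem of \cite{EE} cannot be
proved as stated}. For nonnegative initial and boundary densities (positive ones
if the exponent $\alpha$ is less than one), we prove the following instead. For
every noise path $\omega$ and every $T\le T_0(\omega)$ there is a unique pathwise
optimal control. It is continuous and satisfies the formula of \cite{EE}, but it
need not be adapted.

For longer horizons we assume that every control has a state, so that the cost is
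defined. We then obtain existence and the formula, uniqueness for small tracking
weights, and almost sure uniqueness for almost every perturbation of the control
targets. We verify the assumption for all $T$ when the controls are nonnegative
and both languages have the same diffusion, drift and noise coefficients. We do
not prove it in general, nor do we use the global solvability asserted in
\cite[Theorem 1]{EE}. With unequal diffusions, control of the total mass of a
reaction--diffusion system does not by itself prevent blow-up \cite{PS}.

Our proof obtains a minimizer by the direct method (see \cite{Tr}) and then
computes the difference of two costs exactly. This is an increment formula in the
tradition of Rozonoer \cite{Ro}. The closest use of it that we know is by Ahmad
Ali, Deckelnick and Hinze \cite{ADH,ADH2}, who prove for semilinear elliptic
problems that a stationary control with a small adjoint state is the unique global
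minimizer. We take that idea from them. Here the same identity also gives the
necessary conditions, so Ekeland's principle, the normal cones and the auxiliary
map all drop out. The usual proofs of small-horizon uniqueness for bilinear
problems differentiate the control-to-state map and estimate the difference of two
adjoint states (see \cite{ED} for a recent instance). We need neither step. The one
stability estimate that we use is a relative entropy computation of the kind in
\cite{MMP}. Apart from linear parabolic theory and It\^o's product rule, everything
is proved below.

Section 2 introduces the model and the control problem. Subsection 2.1 treats the
adjoint equations, Subsection 2.2 contains the main proof, and Subsection 2.3 gives
the counterexamples. Section 3 summarizes the results. The linear theory and the
stability estimate are in the Appendix.

\section{Model and Optimal Control Problem}

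The data are given on a time interval $[0,T_1]$. For $0<T\le T_1$ let
$Q=\Omega\times(0,T)$ and
$\Gamma=(\overline\Omega\times\{0\})\cup(\partial\Omega\times[0,T])$. We write
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the product and the norm of $L^2(Q)$. The
densities $f=(f_1,f_2)$ and the control $u=(\beta_1,\beta_2,s_1,s_2)$, which
consists of the growth rates and the statuses, are related by
\begin{equation}\label{spde}
df_i=\big(A_if_i+M_i(f)u\big)\,dt+f_i\sum_{j=1}^n h_{j,i}(x)\,dB_j\ \text{ in }Q,
\qquad f=\varphi\ \text{ on }\Gamma .
\end{equation}
Here $B$ is a Brownian motion with respect to a filtration $\{\mathfrak F(t)\}$,
$A_iy=\nabla\cdot(D_i\nabla y-F_iy)$, and $M_i$ is the $i$th row of
\[
M(f)=\begin{pmatrix}
f_1\big(1-\frac{f_1+f_2}{N}\big)&0&kf_1^\alpha f_2&-kf_1f_2^\alpha\\[2pt]
0&f_2\big(1-\frac{f_1+f_2}{N}\big)&-kf_1^\alpha f_2&kf_1f_2^\alpha
\end{pmatrix},\qquad \alpha,N>0,\quad k\ge0 .
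\]
This is the model of \cite{EE}, written so as to show that it is linear in $u$.
The following assumptions hold throughout.

\medskip
\noindent\textbf{A.} $\Omega$ is a bounded open subset of $\mathbb R^2$ of class $C^2$.

\noindent\textbf{B.} $\varphi\in C^2(\overline\Omega\times[0,T_1];\mathbb R^2)$.

\noindent\textbf{C.} On $\overline\Omega$, the coefficients $D_i>0$ and $F_i$ are
$C^1$, and the $h_{j,i}$ are $C^2$ and vanish on $\partial\Omega$.

\noindent\textbf{D.} On $\Gamma$, $\varphi$ takes values in $\OO$, where
$\OO=[0,\infty)^2$ if $\alpha\ge1$ and $\OO=(0,\infty)^2$ if $\alpha<1$.

\medskip
\noindent Assumption \textbf{D} is not listed in \cite{EE}. It ensures that
$f_i^\alpha$ and its derivative, which enters the adjoint equations, are defined.
Given continuous $\mathbb R^4$-valued functions $l^*\le l^{**}$ on
$\overline\Omega\times[0,T_1]$, the set of controls is
\[
\U=\{u\in L^2(Q)^4:\ l^*\le u\le l^{**}\text{ a.e.}\}.
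\]
It is convex and weakly sequentially compact.

As in \cite{BR,EE}, we remove the stochastic integral by an exponential factor.
Let $\omega$ be a path of $B$, that is, any continuous function
$[0,T_1]\to\mathbb R^n$ with $\omega(0)=0$. Paths carry the uniform norm and Wiener
measure. Put
\[
E_i=\exp\sum_{j}\Big(h_{j,i}(x)\omega_j(t)-\frac t2h_{j,i}(x)^2\Big),\qquad
L_iy=E_i\,\partial_t(y/E_i)-A_iy ,
\]
where $L_i$ acts on functions with $y/E_i\in W:=W^{2,1}_6(Q)$, and write
$Lf=(L_1f_1,L_2f_2)$. We have $E_i=1$ on $\Gamma$ and
$dE_i=E_i\sum_jh_{j,i}\,dB_j$. For adapted controls, It\^o's product rule therefore
turns \eqref{spde} into
\begin{equation}\label{state}
Lf=M(f)u\ \text{ in }Q,\qquad f=\varphi\ \text{ on }\Gamma .
\end{equation}
This equation makes sense for each path and each $u\in\U$.

\begin{defin}
A \emph{state} of $u$ is a solution $f:\overline Q\to\OO$ of \eqref{state}. The
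horizon $T$ is \emph{regular} for $\omega$ if every $u\in\U$ has a state.
\end{defin}

\begin{theorem}\label{thstate}
\textup{(a)} A control has at most one state.

\textup{(b)} Let $u_m\rightharpoonup u$ in $\U$ and $\omega_m\to\omega$, and let $u$
have a state $f$ for $\omega$. Then for large $m$ the control $u_m$ has a state for
$\omega_m$, and these states converge uniformly to $f$.

\textup{(c)} For each $\omega$, all sufficiently small $T$ are regular.

\textup{(d)} If $D_1=D_2$, $F_1=F_2$, $h_{j,1}=h_{j,2}$ for all $j$, and $l^*\ge0$,
then every $T$ is regular for every $\omega$.
\end{theorem}

\begin{proof}
A \emph{box} is a set $K=[a,a']^2\subset\OO$, with $a=0$ if $\alpha\ge1$. It
\emph{surrounds} a compact set if it is a neighbourhood of that set relative to
$\OO$. Let $\pi$ be the projection of $\mathbb R^2$ onto $K$. By Lemma \ref{lip}
(see Appendix), the truncated problem $Lf=M(\pi f)u$, $f|_\Gamma=\varphi$, has a
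unique solution $f^K$, which is a state if its values lie in $K$. If $\alpha\ge1$,
then $|M_i(\pi f)|\le C|f_i|$, so $L_if^K_i=cf_i^K$ with $c$ bounded, and
$f^K_i\ge0$ by Lemma \ref{lin}(ii). By Lemma \ref{lin}(i), the functions $f_i^K/E_i$
are bounded in $W$, uniformly for $u\in\U$ and bounded $\omega$.

(a) Two states lie in a common box $K$, so both equal $f^K$.

(b) Let $K$ surround the range of $f$, and let $f^m$ solve the truncated problem
for $(u_m,\omega_m)$. Every subsequence has a further one along which
$f_i^m/E_i(\omega_m)$ converges weakly in $W$ and uniformly. The coefficients
converge uniformly and the equation is linear in $u_m$, so the limit of $f^m$
solves the truncated problem for $(u,\omega)$ and equals $f$. Hence $f^m\to f$
uniformly, and $f^m$ has values in $K$ for large $m$.

(c) Let $K$ surround $\varphi(\overline\Omega,0)$. Extend the controls by $l^*$ to
$[0,T_1]$. The functions $f^K$ are equicontinuous, so they all stay in $K$ up to a
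common positive time.

(d) Now $L_1=L_2$. On any interval $[0,T']$ on which $f$ is a state, we have
$L_1(f_1+f_2)\le C(f_1+f_2)$, and comparison gives $f_1+f_2\le C_1$. Then
$L_if_i\ge-C_2f_i$, and comparison gives $f_i\ge c_0\min_\Gamma\varphi_i$. The
constants $C_1$ and $c_0\in(0,1]$ do not depend on $T'$. If $K$ surrounds the
compact set described by these bounds, then by continuity $f^K$ never leaves $K$.
\end{proof}

By (b) and the compactness of $\U$, the set $\mathcal R_T$ of paths for which $T$
is regular is open, and for $\omega\in\mathcal R_T$ all states take values in one
box $K$. Shorter horizons are then regular with the same $K$.

Fix continuous targets $b=(b_1,b_2,r_3^*,r_4^*)$ and $r=(r_1^*,r_2^*)$ on
$\overline\Omega\times[0,T_1]$, and let $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$
with $\lambda_i\ge0$. For $\omega\in\mathcal R_T$, a \emph{pathwise optimal
control} is a minimizer on $\U$ of
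\[
J(u)=J(u,\omega)=\|u-b\|^2+\ip{\Lambda(f-r)}{f-r},
\]
where $f$ is the state of $u$. From now on, constants $C$ may depend on $K$, on a
bound for $\omega$ and on the data, but not on the controls, $b$, $\Lambda$ or
$T\le T_1$.

\begin{rem}\label{adapted}
In \cite{EE} the admissible controls are the continuous adapted processes with
values in $\U$, and $u^*$ is optimal if $J(u^*)\le J(u)$ a.s.\ for each admissible
$u$. If $T$ is a.s.\ regular, then \emph{an admissible control is optimal in this
sense if and only if it is a.s.\ pathwise optimal}. One direction is clear. For the
other, compare $u^*$ with a countable $L^2$-dense set of continuous deterministic
controls, and use that $J$ is $L^2$-continuous by Theorem \ref{thstate}(b).
\end{rem}

\subsection{Adjoint Equations}

Let $\Gamma^*=(\overline\Omega\times\{T\})\cup(\partial\Omega\times[0,T])$ and
\[
A_i^*z=\nabla\cdot(D_i\nabla z)+F_i\cdot\nabla z,\qquad
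L_i^*z=-E_i^{-1}\partial_t(E_iz)-A_i^*z\quad(E_iz\in W).
\]
Integration by parts gives
\begin{equation}\label{green}
\ip{L^*z}{w}=\ip{z}{Lw}\qquad\text{if } w|_\Gamma=0\text{ and } z|_{\Gamma^*}=0 .
\end{equation}
Let $u$ have state $f$, and let $G$ be the Jacobian matrix of $\xi\mapsto M(\xi)u$
at $\xi=f$. The \emph{adjoint state} $z=(z_1,z_2)$ of $u$ is defined by
\begin{equation}\label{adj}
L^*z=G^{\top}z-\Lambda(f-r)\ \text{ in }Q,\qquad z=0\ \text{ on }\Gamma^* .
\end{equation}
This is the pathwise form of the system for $(z_{f_1},z_{f_2})$ in \cite{EE}. The
functions $G_1^*,\dots,G_4^*$ used there are the components of $-M(f)^\top z$.

\begin{theorem}\label{thadj}
Let $T$ be regular for $\omega$. Then \eqref{adj} has a unique solution. It is
continuous on $\overline Q$, and
\begin{equation}\label{zbound}
\|z\|_{\infty}\le CT(\lambda_1+\lambda_2).
\end{equation}
In the situation of Theorem \ref{thstate}\textup{(b)}, the adjoint states also
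converge uniformly.
\end{theorem}

\begin{proof}
Since $G$ and $f$ are bounded, Lemma \ref{lip} gives the solution. The backward
form of \eqref{sup} gives
$\|z(t)\|_\infty\le C\int_t^T(\|z(s)\|_\infty+\lambda_1+\lambda_2)\,ds$, and
\eqref{zbound} follows from Gronwall's inequality. Along a sequence
$(u_m,\omega_m)$, the functions $E_i(\omega_m)z_i^m$ are therefore bounded in $W$,
and $G_m\rightharpoonup G$. As before, every subsequential limit of $z^m$ solves
\eqref{adj} and so equals $z$.
\end{proof}

\subsection{Existence and Uniqueness of Optimal Control}

Let $T$ be regular for $\omega$. Take $u,v\in\U$ with states $f,g$, put $w=g-f$,
and let $z$ be the adjoint state of $u$. Subtracting the state equations gives
\begin{equation}\label{rho}
Lw=Gw+M(f)(v-u)+\rho,\qquad \rho:=\big(M(g)-M(f)\big)v-Gw .
\end{equation}
By Lemma \ref{stab} (see Appendix),
\begin{equation}\label{rem}
\|w\|^2+\|\rho\|_{L^1(Q)}\le C\|v-u\|^2 .
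\end{equation}
From \eqref{adj}, \eqref{green} and \eqref{rho},
\[
\ip{\Lambda(f-r)}{w}=\ip{z}{Gw-Lw}=-\ip{M(f)^\top z}{v-u}-\ip z\rho .
\]
Expanding the squares in $J$, we arrive at the identity
\begin{equation}\label{id}
\boxed{\,J(v)-J(u)=2\ip{u-b-M(f)^\top z}{v-u}+\|v-u\|^2+\ip{\Lambda w}{w}-2\ip z\rho\,.}
\end{equation}

\begin{theorem}\label{thnec}\textup{\textbf{(Necessary Conditions)}}
Let $T$ be regular for $\omega$, and let $u$ be a pathwise optimal control with
state $f$ and adjoint state $z$. Then, componentwise,
\begin{equation}\label{proj}
u=\max\big\{l^*,\min\{b+M(f)^\top z,\ l^{**}\}\big\}.
\end{equation}
In particular, $u$ has a representative that is continuous on $\overline Q$.
\end{theorem}

\begin{proof}
Apply \eqref{id} with $u+\epsilon(v-u)$ in place of $v$. By \eqref{rem}, the last
three terms are $O(\epsilon^2)$. Dividing by $\epsilon$ and letting
$\epsilon\downarrow0$, we get
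\begin{equation}\label{vi}
\ip{u-b-M(f)^\top z}{v-u}\ge0\qquad\text{for all }v\in\U .
\end{equation}
Thus $u$ is the $L^2$-projection of $b+M(f)^\top z$ onto $\U$, which is \eqref{proj}.
\end{proof}

\begin{theorem}\label{main}\textup{\textbf{(Existence and Uniqueness)}}
Assume \textbf{A}--\textbf{D}, and let $T$ be regular for $\omega$.

\textup{(a)} A pathwise optimal control $u$ exists. Every such control is
continuous and satisfies \eqref{proj}.

\textup{(b)} There is $\delta>0$, independent of $b$ and $\Lambda$ and valid also
for all shorter horizons, such that $T(\lambda_1+\lambda_2)\le\delta$ implies
\[
J(v)\ge J(u)+\tfrac12\|v-u\|^2\qquad\text{for all }v\in\U .
\]
The pathwise optimal control is then unique.

In particular, under \textbf{A}--\textbf{D} alone, for every path $\omega$ there is
$T_0(\omega)>0$ such that for each $T\le T_0(\omega)$ there is exactly one pathwise
optimal control, and it satisfies \eqref{proj}.
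\end{theorem}

\begin{proof}
(a) A minimizing sequence has a subsequence $u_m\rightharpoonup u\in\U$. The states
converge uniformly by Theorem \ref{thstate}(b), and the norm is weakly lower
semicontinuous. Hence $J(u)\le\liminf J(u_m)$, and Theorem \ref{thnec} applies.

(b) Inserting \eqref{vi}, \eqref{zbound} and \eqref{rem} into \eqref{id} gives
\[
J(v)-J(u)\ge\big(1-CT(\lambda_1+\lambda_2)\big)\|v-u\|^2 .
\]
Take $\delta=1/(2C)$. The last assertion follows from Theorem \ref{thstate}(c).
\end{proof}

This completes the proof of the corrected theorem. When all $h_{j,i}$ vanish, the
minimizer is deterministic and hence adapted, so for small $T$ we recover the
statement of \cite{EE} exactly. The next result removes the smallness condition at
the price of a deterministic change of $b$, which may be arbitrarily small. It uses
the classical link between differentiability of a value function and uniqueness of
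minimizers (compare \cite{As}).

\begin{theorem}\label{generic}\textup{\textbf{(Uniqueness for Almost Every Target)}}
Fix $T$. Let $e_1,e_2,\ldots\in C^1(\overline Q)^4$ span a dense subspace of
$L^2(Q)^4$, with $\sum_j\|e_j\|_{C^1}<\infty$. Give $[-1,1]^{\mathbb N}$ the product
of the uniform distributions. For almost every $\xi\in[-1,1]^{\mathbb N}$, the
problem with target $b+\sum_j\xi_je_j$ has exactly one pathwise optimal control
for almost every $\omega\in\mathcal R_T$.
\end{theorem}

\begin{proof}
The optimal controls for the new target exist by Theorem \ref{main}(a), and they
are the minimizers in
\[
V(\xi,\omega)=\min_{u\in\U}\Big\{J(u,\omega)-2\sum_j\xi_j\ip{u}{e_j}\Big\}.
\]
As an infimum of continuous functions, $V$ is Borel. It is concave in each $\xi_j$,
so with the other variables fixed, $\partial V/\partial\xi_j$ exists for all but
countably many $\xi_j$. By Fubini's theorem, all these derivatives exist for almost
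every $(\xi,\omega)$. At such a point, each minimizer $u$ defines an affine function
of $\xi_j$ that touches $V$ from above, so $-2\ip u{e_j}=\partial V/\partial\xi_j$
for every $j$. These equations determine $u$.
\end{proof}

\subsection{Counterexamples}

In both examples $\Omega$ is the unit disc, $T>0$ is arbitrary, $F_i=0$ and
$D_i=k=\lambda_i=1$. All data are smooth and satisfy the hypotheses of \cite{EE}
and \textbf{D}. By Theorem \ref{thstate}(d), $T$ is regular for every path. The
first example tunes a target until two minima have equal cost, as Pighin \cite{Pi}
does for elliptic problems.

\begin{example}[two optimal controls]\label{ex1}
Let $h_{j,i}=0$, $\alpha=N=1$ and $\varphi=(\frac14,\frac34)$. Take $l^*=0$ and
$l^{**}=(0,0,1,0)$, so that only $s=s_1\in[0,1]$ is free. Then $f_1+f_2=1$, and
$w=f_1-\frac14$ solves
\[
w_t-\Delta w=s\,q_s,\qquad w|_\Gamma=0,\qquad q_s:=f_1(1-f_1)\in[0,\tfrac14].
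\]
By comparison, $0\le w\le(1-|x|^2)/16$. For $s\equiv0$ we have $q_0=\frac3{16}$. For
$s\equiv1$ we have $w\not\equiv0$, so $q_1\ge\frac3{16}$ and
$q_1\not\equiv\frac3{16}$. Put $\zeta=(T-t)(1-|x|^2)$ and choose $c$ with
\[
\frac3{16}<c<\frac{\int_Q\zeta q_1}{\int_Q\zeta}.
\]
For $\tau\ge0$ take the targets $b=(0,0,-\tau c\zeta,0)$ and
$r=\big(\frac14-\tau(\zeta_t+\Delta\zeta),\frac34\big)$. Expanding the squares and
using $-\ip{\zeta_t+\Delta\zeta}{w}=\ip{\zeta}{sq_s}$, we find
\[
I_\tau(s):=J(s)-J(0)=\|s\|^2+2\|w\|^2-2\tau\int_Q\zeta s\,(q_s-c).
\]
Let $S$ be the set of controls with $\max_{\overline Q}q_s\ge c$. It contains $1$
but not $0$, and $I_\tau\ge0$ outside $S$. By Theorem \ref{thstate}(b), $S$ is
weakly compact and $m(\tau)=\min_SI_\tau$ is attained. The function $m$ is
Lipschitz, because the coefficient of $\tau$ is bounded. Moreover $m(0)>0$, and
$m(\tau)\le I_\tau(1)\to-\infty$ as $\tau\to\infty$. Hence $m(\tau)=0$ for some
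$\tau$. For this $\tau$, both $0$ and an element of $S$ minimize $J$. They are
deterministic, and continuous by Theorem \ref{thnec}, so both are optimal in the
sense of \cite{EE}.

Freezing three controls is only a convenience. If we give them the range $[0,1]$
and a sufficiently negative constant target, then \eqref{zbound} and \eqref{proj}
force them to vanish at every minimizer, and the conclusion is the same.
\end{example}

\begin{example}[no adapted optimal control]\label{ex2}
Let $\alpha>0$, $N=4$, $n=1$, $h_{1,1}=h_{1,2}=h=1-|x|^2$, $\varphi=r=(1,1)$ and
$b=0$. First consider the control $u=0$ and the two paths $\omega_\pm(t)=\pm t$.
Then $L_1=\partial_t-\Delta-q_\pm$, where $q_\pm=\pm h-h^2/2$ satisfies
$\pm q_\pm>0$ in $\Omega$, and
\[
L_1(f_1-1)=q_\pm,\qquad L_1^*z_1=-(f_1-1).
\]
The strong maximum principle, applied twice, gives $\pm(f_1-1)>0$ in $Q$ and then
$\pm z_1(0,0)<0$. By the continuity in Theorem \ref{thadj}, used for controls with
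range $[0,1]^4$, there is $\epsilon\in(0,1]$ such that $\pm z_1(0,0)<0$ for all
controls with values in $[0,\epsilon]^4$ and all paths in
\[
\mathcal B_\pm=\{\omega:\|\omega-\omega_\pm\|_\infty<\epsilon\}.
\]
Both sets have positive Wiener measure.

Now give all four controls the range $[0,\epsilon]$, and suppose that a continuous
adapted control is optimal in the sense of \cite{EE}. By Remark \ref{adapted} it
satisfies \eqref{proj} almost surely. Both sides are continuous, so
\[
\beta_1(0,0)=\max\big\{0,\min\{\tfrac12z_1(0,0),\epsilon\}\big\}\qquad\text{a.s.}
\]
The event $\{\beta_1(0,0)>0\}$ belongs to $\mathfrak F(0)$ and is therefore
independent of $B$. Up to null sets it contains $\{B\in\mathcal B_-\}$, so it has
probability one. It is also disjoint from $\{B\in\mathcal B_+\}$, so it has
probability zero. This is a contradiction.
\end{example}

The examples point to two steps in \cite{EE}. The adjoint states are asserted
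there to be adapted, but Example \ref{ex2} shows that $z(\cdot,0)$ can depend on
the future of the path. Also, uniqueness of the fixed point is deduced from
Gronwall's inequality, although the estimate in question integrates both forward
and backward in time and so requires a smallness condition.

\section{Conclusions}

The control problem for the stochastic language model can be solved on small
horizons by a minimizing sequence and the identity \eqref{id}, provided that it is
posed path by path. Under \textbf{A}--\textbf{D} we have shown the following.
\begin{itemize}
\item For every path and every $T\le T_0(\omega)$ there is a unique pathwise
optimal control. It is continuous and satisfies \eqref{proj}.
\item On every regular horizon, pathwise optimal controls exist and satisfy
\eqref{proj}. Uniqueness holds for small weights $\lambda_i$, and almost surely for
almost every target in the sense of Theorem \ref{generic}.
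\item Uniqueness for all data and adaptedness, both asserted in \cite{EE}, are false.
\item All horizons are regular when the controls are nonnegative and the two
languages share their coefficients. We leave the general case of this question open.
\end{itemize}

\appendix
\section*{Appendix}

The first lemma collects standard linear results. See
\cite[Theorem IV.9.1 and Lemma II.3.3]{LSU} and \cite[Chapter VII]{Li}.

\begin{lem}\label{lin}
Let $P=\partial_t-D\Delta+a\cdot\nabla+c$, where $D\in C(\overline\Omega)$ is
positive and $a,c$ are measurable on $Q$ with $|a|,|c|\le\mu$.

\textup{(i)} For $g\in L^6(Q)$ and $\psi\in W$, there is a unique $y\in W$ with
$Py=g$ and $y=\psi$ on $\Gamma$. It satisfies
$\|y\|_W\le C'(\|g\|_{L^6}+\|\psi\|_W)$, where $C'$ depends only on $\Omega$, $T$,
$D$ and $\mu$.

\textup{(ii)} If $y\in W$, $Py\ge0$ a.e.\ and $y\ge0$ on $\Gamma$, then $y\ge0$.

\textup{(iii)} For $y\in W$, both $y$ and $\nabla y$ are continuous on
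$\overline Q$. The embedding $W\subset C(\overline Q)$ is compact.
\end{lem}

The operator $y\mapsto E_i^{-1}L_i(E_iy)$ has this form, with
\[
D=D_i,\qquad a=F_i-\nabla D_i-2D_i\nabla\log E_i,\qquad c=-E_i^{-1}A_iE_i .
\]
These coefficients are bounded for bounded $\omega$ and depend continuously on
$\omega$ in the uniform norm. The same holds for $y\mapsto E_iL_i^*(y/E_i)$ after
reversing time. By (ii), $|y|$ is bounded by the supersolution
$e^{\mu t}(\sup_\Gamma|y|+\int_0^t\|Py(s)\|_\infty\,ds)$ when $Py$ is bounded. Hence
\begin{equation}\label{sup}
\|y(t)\|_\infty\le C\Big(\sup_\Gamma|y|+\int_0^t\|L_iy(s)\|_\infty\,ds\Big),
\end{equation}
and likewise for $L_i^*$, with $\Gamma^*$ and $\int_t^T$.

\begin{lem}\label{lip}
Let $\Psi:Q\times\mathbb R^2\to\mathbb R^2$ be measurable and uniformly Lipschitz in
its last variable, with $\Psi(\cdot,0)$ bounded. Then $Lf=\Psi(\cdot,f)$,
$f|_\Gamma=\varphi$, has a unique solution, and so does $L^*z=\Psi(\cdot,z)$,
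$z|_{\Gamma^*}=0$.
\end{lem}

\begin{proof}
Map $g\in C(\overline Q)^2$ to the solution of $Lf=\Psi(\cdot,g)$,
$f|_\Gamma=\varphi$. By \eqref{sup}, the $m$th iterate of this map has Lipschitz
constant at most $(CT)^m/m!$, so the map has a unique fixed point. The argument for
$L^*$ is the same.
\end{proof}

The last lemma is the stability estimate. The weight $1/(f_i+g_i)$ in its proof
lets us include $1<\alpha<2$ with vanishing densities, where the second derivatives
of $M$ are unbounded.

\begin{lem}\label{stab}
Let $u,v\in\U$ have states $f,g$ with values in a box $K$. Then $w=g-f$ and the
function $\rho$ of \eqref{rho} satisfy \eqref{rem}.
\end{lem}

\begin{proof}
Put $H=\sum_iw_i^2/(f_i+g_i)$, with $0/0=0$, so that $|w|^2\le CH$. We claim that
\begin{gather}
|M_i(f)|\le Cf_i,\qquad
|M_i(g)-M_i(f)|\le C\big(|w_i|+f_i|w|\big),\label{m1}\\
|M(g)-M(f)-M'(f)w|\le CH.\label{m2}
\end{gather}
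If $\alpha<1$ this is clear, since $M$ is smooth on $K$ and $f_i$ is bounded away
from zero. If $\alpha\ge1$, the entries of $M_i$ are linear combinations of
monomials $f_i^{p}f_j^{p'}$ with $j\ne i$, $p\in\{1,2,\alpha\}$ and
$p'\in\{0,1,\alpha\}$. This gives \eqref{m1}. For $p\ge1$ and $\xi,\eta\ge0$ not both
zero,
\[
|\eta^p-\xi^p-p\xi^{p-1}(\eta-\xi)|\le C_p(\xi+\eta)^{p-1}\frac{(\eta-\xi)^2}{\xi+\eta}.
\]
Indeed, by homogeneity we may take $\xi+\eta=1$. Then the bound follows from
Taylor's formula near $\xi=\frac12$ and from boundedness of the left side elsewhere.
A product of two powers adds a cross term of size at most $C|w_1w_2|\le CH$. This
proves \eqref{m2}. Since
\[
\rho=\big(M(g)-M(f)\big)(v-u)+\big(M(g)-M(f)-M'(f)w\big)u,
\]
we have $|\rho|\le C(H+|v-u|^2)$. It remains to show that $\int_QH\le C\|v-u\|^2$.

For $0<\epsilon\le1$ let $\sigma_i=f_i+g_i+\epsilon E_i$, $\theta_i=w_i/\sigma_i$
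and $H_i=w_i^2/\sigma_i$. Then $H_i/E_i\in W$ by Lemma \ref{lin}(iii). The function
$w^2/\sigma$ is homogeneous of degree one, so the chain rule gives
\[
L_iH_i=2\theta_iL_iw_i-\theta_i^2L_i\sigma_i-2D_i\sigma_i|\nabla\theta_i|^2 .
\]
By \eqref{state}, \eqref{m1} and the boundedness of $L_iE_i=-A_iE_i$,
\[
|L_i\sigma_i|\le C\sigma_i,\qquad
|L_iw_i|\le C\big(|w_i|+\sigma_i|w|+\sigma_i|v-u|\big).
\]
As $|w|^2\le C(H_1+H_2)$, it follows that $L_iH_i\le C(H_1+H_2+|v-u|^2)$, with $C$
independent of $\epsilon$. Divide by $E_i$ and integrate over $\Omega$. Both $H_i$
and $\nabla H_i$ vanish on $\partial\Omega$, so
$\int_\Omega E_i^{-1}A_iH_i=\int_\Omega H_iA_i^*(E_i^{-1})\le C\int_\Omega H_i$.
Thus $Y(t)=\sum_i\int_\Omega H_i/E_i$ satisfies
\[
Y'\le CY+C\int_\Omega|v-u|^2,\qquad Y(0)=0 .
\]
Gronwall's inequality gives $Y\le C\|v-u\|^2$. Integrating in $t$ and letting
$\epsilon\downarrow0$ finishes the proof.
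\end{proof}

\end{document}
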